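# Selection Hyper-heuristics Can Be Helpful in Evolutionary Multi-objective Optimization: A Short Self-contained Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** A selection hyper-heuristic decides during a run which of several low-level heuristics to apply. Qian, Tang and Zhou showed that this can speed up the multi-objective evolutionary algorithm GSEMO exponentially. For each of selection, mutation and acceptance, they gave two heuristics and a bi-objective function on which a particular mixture needs polynomial expected time, while each heuristic alone needs at least exponential expected time. Their proof imports its hardest steps from earlier analyses of plateaus. In this paper, we prove all six of their theorems, for the same algorithms and functions, from four short lemmas and without using any earlier running time result. The argument also raises three of the lower bounds, from $2^{\Omega(n^{1/2})}$, $2^{\Omega(n^{1/4})}$ and $2^{\Omega(n^{1/24})}$ to $2^{\Omega(n)}$, each with probability $1-2^{-\Omega(n)}$.

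## 1 Introduction

An evolutionary algorithm must select parents, mutate them and decide which offspring to keep. A *pure strategy* fixes one heuristic for such a task. A *mixed strategy*, the basic form of a selection hyper-heuristic, chooses among several in every iteration.

The theory of mixed strategies began with single-objective problems. He et al. [10] compared mixed and pure strategies by their asymptotic hitting times. Lehre and Özcan [14] gave examples where mixing mutation operators or acceptance strategies pays off. Further work is surveyed in [3].

Qian, Tang and Zhou [15] treated multi-objective problems. Their main result is that mixing any one of the three components of GSEMO can reduce an exponential running time to a polynomial one. It consists of six theorems on three functions, ZPLG, SPG and PL. Much of the proof lies outside their paper. It uses three theorems of Friedrich, Horoba and Neumann [9] on fair selection, two of them by adapting their proofs. It also uses the lower bound of Friedrich, Hebbinghaus and Neumann [8] for PL, the plateau analysis of Jansen and Wegener [11], and the OneMax analysis of Droste et al. [7]. Precise methods for other plateaus have appeared since [2,5], but we know of no later proof of the result of [15].

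In this paper, we give a short proof of the whole result. Theorems 1–6 below are numbered as in [15]. There are three main simplifications.

- One count of improving steps serves all three upper bounds, so the order in which the parts of the Pareto front are found need not be followed. What remains is a plateau crossing, which is bounded by summing one linear system.
- One lemma replaces the separate lower bounds for uniform selection [8] and objective-space fairness [9]. It cuts the run at the moments when the plateau walk is sent back to its start, and tracks the largest number of 1-bits in the population.
- One exponential-moment inequality limits the progress both on the plateau and on the path with gaps. Using it on the time scale $n^2$ gives the stronger bounds $2^{\Omega(n)}$.

The explanations of why the pure strategies fail are due to [8,9,15]. From [15] we also take the observation that $\Theta(n^3)$ consecutive iterations use the same selection mechanism with constant probability, and the elementary arguments for one-bit mutation and strict acceptance. Our tools are classical: fitness levels (see [7]), multiplicative drift [4], and Kac's return time formula [12], used as by Aleliunas et al. [1]. We prove what we need of them. Apart from elementary probability, we use only the Chernoff bound (see [6]): a binomial variable with parameters $m$ and $1/2$ deviates from $m/2$ by $\varepsilon m$ or more with probability at most $2e^{-2\varepsilon^2m}$.

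Section 2 gives the setting and three of the lemmas. Sections 3–5 treat selection, mutation and acceptance, and Section 6 concludes.

## 2 Preliminaries

We maximize functions $f=(f_1,f_2):\{0,1\}^n\to\mathbb R^2$, where $n$ is sufficiently large. Let $|x|$ be the number of 1-bits of $x$, and let $z_i=1^i0^{n-i}$.

**Definition 1 (Domination).** *We write $x\succeq y$ ($x$ weakly dominates $y$) if $f_1(x)\ge f_1(y)$ and $f_2(x)\ge f_2(y)$. We write $x\succ y$ ($x$ dominates $y$) if in addition $f(x)\ne f(y)$. Undominated solutions are Pareto optimal, and their objective vectors form the Pareto front.*

**Algorithm 1 (GSEMO).** Start with $P=\{x\}$ for a uniformly random $x$, and repeat:

1. [Selection] Pick a parent $x\in P$ uniformly at random.
2. [Mutation] Obtain $x'$ by flipping the bits of $x$ independently, each with probability $1/n$.
3. [Acceptance] Unless a member of $P$ dominates $x'$, remove the members that $x'$ weakly dominates and insert $x'$.

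The *running time* is the number of evaluations until $f(P)$ is the Pareto front, which is one more than the number of iterations.

The mutation in step 2 produces a given string at Hamming distance $d\ge1$ with probability between $1/(en^d)$ and $n^{-d}$. Hence, for every $d>0$,

$$\Pr\big(x'=z_i\text{ for some } i\ge |x|+d\big)\le 2n^{-d}.\tag{1}$$

The three functions of [15] have a common shape.

**Definition 2 (Path Function).** *We call $f$ a path function if there are a set $S\subseteq\{z_1,\dots,z_n\}$ and a number $h$ such that $f(x)=(n-|x|,h)$ outside $S$ and $f_2<h$ on $S$. The set $S$ is the path, and its complement is the slope.*

The following facts hold on a path function for every variant of GSEMO in this paper.

- The members of $P$ are incomparable, so there is at most one for each value of $f_2$.
- Once $P$ has a slope member, it always has one, and the number of 1-bits of this member never increases.
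- An objective vector that leaves $f(P)$ stays dominated by some member, so it never returns.

A start is *typical* if the initial solution lies on the slope and has at most $0.55n$ 1-bits. By the Chernoff bound and $|S|\le n$, this has probability $1-2^{-\Omega(n)}$.

We often use the following consequence of linearity of expectation. If every iteration of some kind succeeds with probability at least $\rho$ given the past, then the expected number of such iterations is at most $1/\rho$ times the expected number of successes.

Call a member $x\in P$ *active* in the four cases below. In each case, the indicated mutation gives an offspring that no member weakly dominates, so a new objective vector enters $f(P)$.

- **(A1)** $P$ has no slope member. Flip the first bit.
- **(A2)** $x\ne0^n$ is on the slope. Flip the leftmost 1-bit.
- **(A3)** $x=0^n$, and no member weakly dominates $z_2$. Flip the first two bits.
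- **(A4)** $x=z_i$ is on the path and is dominated by $z_{i+1}$ or $z_{i+2}$. Flip the next one or two bits.

Let $N$ be the total number of iterations whose parent is active.

**Lemma 1.** *On a path function, if mutation performs each given one-bit or two-bit flip with probability $\Omega(n^{-2})$, then $E[N]=O(n^3)$.*

*Proof.* Each of these $N$ iterations adds a new objective vector with probability $\Omega(n^{-2})$. There are at most $2n+1$ vectors, and each is added at most once. □

The *free walk* on $z_1,\dots,z_\ell$ mutates its current point as in step 2. It moves to the offspring if this is one of $z_1,\dots,z_\ell$, and stays put otherwise.

**Lemma 2.** *For $\ell\le n$, the free walk reaches $z_\ell$ from any start in at most $en^3$ expected steps.*

*Proof.* The transition matrix $(p_{jk})$ is symmetric, so its columns sum to 1. Also $p_{i,i-1}\ge1/(en)$, so the chain is irreducible and its expected hitting times are finite. Fix $i\ge2$, and let $t_j$ be the expected first positive time at $z_i$ when starting from $z_j$. Then

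$$t_j=1+\sum_{k\ne i}p_{jk}t_k .$$

Summing over $j$ gives $t_i=\ell$. The equation for $j=i$ now gives $\ell\ge p_{i,i-1}t_{i-1}$. Thus getting from $z_{i-1}$ to $z_i$ takes at most $en\ell$ expected steps. Sum over $i$. □

**Lemma 3.** *Let $0<q\le1/4$. Let $D_1,\dots,D_m$ be non-negative integer random variables with $\Pr(D_j=d\mid D_1,\dots,D_{j-1})\le q^d$ for all $j$ and all $d\ge1$. Then $\Pr(D_1+\dots+D_m\ge s)\le2^{-s}e^{4qm}$.*

*Proof.* The conditional expectation of $2^{D_j}$ is at most $1+\sum_{d\ge1}(2q)^d\le1+4q\le e^{4q}$. Apply Markov's inequality to $2^{D_1+\dots+D_m}$. □

## 3 Mixing Selection Mechanisms

The low-level heuristics of this section are the fair selection rules of [9,13]. Both break ties uniformly at random.

- **Decision-space fairness** selects a member $x$ with the least $c_1(x)$, the number of offspring that $x$ has produced since it entered $P$. Creating a copy of a current member does not count as a new entry.
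- **Objective-space fairness** selects a member $x$ with the least $c_2(f(x))$, where $c_2(v)$ is the number of offspring produced so far by parents with objective vector $v$.

The pure strategies are GSEMO$_{ds}$ and GSEMO$_{os}$. In each iteration, independently, GSEMO$_p$ uses the first rule with probability $p$ and the second otherwise. We call an iteration that uses the second rule an *os-iteration*. Both counters count all offspring, whichever rule selected the parent.

**Definition 3 (ZPLG [15]).** *For $n$ divisible by 8, let $SP_1=\{z_i\mid1\le i<3n/4\}$ and $SP_2=\{z_{3n/4+2j}\mid0\le j\le n/8\}$. Then*

$$ZPLG(x)=\begin{cases}(n+1,1)&x\in SP_1,\\(n+2+j,0)&x=z_{3n/4+2j}\in SP_2,\\(n-|x|,2)&\text{otherwise.}\end{cases}$$

We call $SP_1$ the *plateau*. The Pareto front has three vectors, attained by $0^n$, the plateau and $1^n$. Once $P$ has a member in $SP_1$, it always has one, and the same holds for $SP_2$.

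Throughout this section, let $r=\lfloor n^2/100\rfloor$. Among $r$ mutations, a given one-bit flip almost certainly occurs. Yet $3r$ mutations are too few to cross the plateau, and $r$ mutations per point are too few to climb $SP_2$. Both lower bounds come from this contrast. The next lemma also covers uniform selection, for use in Section 5.

**Lemma 4.** *Let $f$ be a path function on which the points $z_i$ with $1\le i<3n/4$ share one objective vector, whose first entry is $n+1$. Then, with probability $1-2^{-\Omega(n)}$, GSEMO needs $2^{\Omega(n)}$ iterations to obtain a member with at least $3n/4$ 1-bits. The same holds for GSEMO$_{os}$.*

*Proof.* Assume a typical start. Let $y$ be the current slope member, and let $M=\max_{x\in P}|x|$. While $M<3n/4$, the population consists of $y$ and at most one path member $w$.

A *reset* is an iteration in which $0^n$ produces $z_1$. Cut the run into *epochs* after each reset. An epoch is *good* if it ends after at most $r$ selections of $y$, with $M<3n/4$ throughout. A good epoch leaves $P=\{0^n,z_1\}$. We show that, if all earlier epochs were good, an epoch is good with probability $1-2^{-\Omega(n)}$. A union bound over the first $2^{cn}$ epochs, for a small constant $c>0$, then proves the lemma. It suffices that the following three statements hold together with this probability.

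*(a) $M<3n/4$ during the $3r$ iterations that follow the start of the epoch.* Initially $M\le0.55n$. The value $M$ can grow by $d\ge1$ only through the offspring $z_{M+d}$, which has probability at most $n^{-d}$. By Lemma 3, the increases add up to $n/5$ or more with probability at most $2^{-n/5}e^{12r/n}\le(2^{-0.2}e^{0.12})^n=2^{-\Omega(n)}$.

*(b) The slope member is not selected $r$ times without a reset.* Let $g=|y|+1$ until the reset, and $g=0$ afterwards. Then $g$ never increases. If $y\ne0^n$, flipping any single 1-bit of $y$ lowers $g$, except for at most one flip that lands on the path. There is no such exception if $|y|=1$. If $y=0^n$, flipping the first bit lowers $g$. So at least $\max\{|y|-1,1\}\ge g/3$ one-bit flips lower $g$.

Let $G_j$ be the value of $g$ after the $j$-th selection of $y$, or 0 if there is no such selection, and let $G_0\le n+1$ be its initial value. Then $E[G_{j+1}]\le(1-\frac1{3en})E[G_j]$. Hence $\Pr(G_r\ge1)\le(n+1)e^{-r/(3en)}=2^{-\Omega(n)}$.

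*(c) The slope member is selected at least $r$ times in these $3r$ iterations.* GSEMO selects $y$ with probability at least $1/2$ as long as $M<3n/4$. By the Chernoff bound, the probability that (a) holds and (c) fails is $e^{-\Omega(r)}$.

For GSEMO$_{os}$, (a) implies (c). Let $a=c_2(f(y))$ and $b=c_2(f(z_1))$, with values $a_0$ and $b_0$ at the start of the epoch. We have $a_0\le b_0+r$. Indeed, $a\le r$ up to the end of the first epoch, and afterwards $w$ is present, so $a$ grows only when $a\le b$. If $y$ is selected fewer than $r$ times, then $a<b_0+2r$ throughout. Since $w$ is selected only when $b\le a$, it is selected at most $2r$ times. This accounts for fewer than $3r$ iterations, a contradiction. □

**Theorem 1.** *On ZPLG, each of GSEMO$_{ds}$ and GSEMO$_{os}$ has running time $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* Lemma 4 covers GSEMO$_{os}$. For GSEMO$_{ds}$, assume a typical start, and let $T=\lfloor2^{cn}\rfloor$ for a small constant $c>0$. A mutation of $z_i\in SP_2$ has *gain* $d\ge1$ if it produces $z_{i+2d}$, and gain 0 otherwise. Each of the following fails with probability $2^{-\Omega(n)}$.

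1. *In the first $T$ iterations, no offspring on the path exceeds its parent by $n/20$ or more 1-bits.* By (1), this fails with probability at most $2Tn^{-n/20}$.
2. *In these iterations, the plateau member, if present, has $c_1<r$.* Each selection of this member replaces it by a neighbor with probability at least $1/(en)$. At most $T$ points enter $P$, so this fails with probability at most $T(1-\frac1{en})^r$.
3. *The first $rn/8$ mutations of parents in $SP_2$ have total gain less than $n/10$.* Mutations that never take place count as 0. By Lemma 3 with $q=n^{-2}$, this fails with probability at most $2^{-n/10}e^{n/200}$.

Suppose that all three hold and that $1^n$ is found within $T$ iterations. By 1, the first path point found lies on the plateau. By 2 and the selection rule, each point of $SP_2$ is then selected at most $r$ times. So at most $rn/8$ mutations have a parent in $SP_2$ until $1^n$ appears.

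Now take the last ancestor of $1^n$ outside $SP_2$. It has fewer than $3n/4$ 1-bits, so by 1 its child has fewer than $4n/5$. The remaining mutations leading to $1^n$ have parents in $SP_2$ and total gain more than $n/10$. This contradicts 3. □

For the mixed strategy, we separate the iterations spent waiting for $SP_2$ from all others. Decision-space fairness bounds the former, and objective-space fairness bounds the latter.

**Theorem 2.** *For $p=1-1/n^3$, GSEMO$_p$ has expected running time $O(n^6)$ on ZPLG.*

*Proof.* Consider the iterations until the Pareto front is found. Call an iteration *waiting* if it starts with $P=\{0^n,w\}$ for some $w\in SP_1$.

*Other iterations.* In these, $P$ has an active member $x$. Indeed, if (A1)–(A3) do not apply, then $P$ contains $0^n$ and a plateau point. It must then also contain a point of $SP_2\setminus\{1^n\}$, to which (A4) applies.

In each of the four cases, all earlier parents with objective vector $f(x)$ were active too, so $c_2(f(x))\le N$. An os-iteration therefore selects either an active member or an inactive member with $c_2\le N$. Inactive members are Pareto optimal, and each of the three Pareto optimal vectors is selected at most $N+1$ times with $c_2\le N$. So there are at most $4N+3$ non-waiting os-iterations. Each iteration is an os-iteration with probability $n^{-3}$. By Lemma 1, the expected number of non-waiting iterations is at most $n^3E[4N+3]=O(n^6)$.

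*Waiting iterations.* These form one interval, which ends when a point of $SP_2$ is created. In each of them, either parent creates a plateau point other than $w$ with probability at least $1/(en^2)$. Such a point enters $P$ with $c_1=0$.

At that moment we begin an *attempt*, which lasts until $0^n$ is selected or the waiting ends. If the waiting has not ended, the attempt *fails*, and we wait for the next such moment. During an attempt, $w$ follows the free walk with $\ell=3n/4$, and the waiting ends at the latest when this walk reaches $z_\ell$. By Lemma 2, an attempt and the pause before it take $O(n^3)$ expected iterations, whatever the past.

Each failed attempt raises $c_1(0^n)$, so $c_1(0^n)\ge n^2$ after $n^2$ failures. From then on, decision-space fairness selects $w$ whenever $c_1(w)<n^2$. A further attempt therefore succeeds if, in the next $6n^3$ steps,

- there is no os-iteration, and
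- the free walk reaches $z_\ell$ and never stays put $n^2$ times in a row.

The first event has probability $(1-n^{-3})^{6n^3}=\Omega(1)$. The second depends only on the bits flipped, so it is independent of the first. By Lemma 2, Markov's inequality and a union bound, its probability is at least $1-e/6-6n^3(1-\frac1{en})^{n^2}\ge1/2$. The expected number of attempts is thus at most $n^2+O(1)$, and the expected number of waiting iterations is $O(n^5)$. □

## 4 Mixing Mutation Operators

Here the low-level heuristics, taken from [14], replace step 2 of Algorithm 1.

- **One-bit mutation** flips a uniformly random position.
- **Two-bit mutation** flips a uniformly random pair of distinct positions.

The pure strategies are GSEMO$_{1b}$ and GSEMO$_{2b}$. The mixed strategy GSEMO$_p$ uses the first operator with probability $p$ and the second otherwise.

**Definition 4 (SPG [15]).** *For $n$ divisible by 3 and $1\le i\le n$,*

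$$SPG(x)=\begin{cases}(-1,0)&x=z_i,\ i\equiv1\pmod3,\\(in,0)&x=z_i,\ i\not\equiv1\pmod3,\\(n-|x|,1)&x\notin\{z_1,\dots,z_n\}.\end{cases}$$

The Pareto optimal solutions are $0^n$ and $1^n$. Each operator alone can be blocked forever, while Lemma 1 applies directly to their mixture. The range of $p$ in Theorem 4 is written as $[0,1]$ in [15]. Its endpoints must be excluded, since they are the pure strategies of Theorem 3.

**Theorem 3.** *On SPG, both GSEMO$_{1b}$ and GSEMO$_{2b}$ have infinite expected running time.*

*Proof.* The point $0^n$ dominates all its Hamming neighbors, so GSEMO$_{1b}$ never leaves the initial population $\{0^n\}$. Two-bit mutation preserves the parity of $|x|$, so GSEMO$_{2b}$ never finds $0^n$ if the initial solution has an odd number of 1-bits. Both starts have positive probability. □

**Theorem 4.** *For every constant $p\in(0,1)$, GSEMO$_p$ has expected running time $O(n^3)$ on SPG.*

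*Proof.* Every $z_i$ with $1\le i<n$ is dominated by $z_{i+1}$ or $z_{i+2}$. By (A1)–(A4), every population other than $\{0^n,1^n\}$ thus has an active member. Since $|P|\le2$, this member is selected with probability at least $1/2$. By Lemma 1, the expected number of iterations is at most $2E[N]=O(n^3)$. □

## 5 Mixing Acceptance Strategies

The last two low-level heuristics differ in how they treat equal objective vectors.

- **Elitist acceptance** is step 3 of Algorithm 1.
- **Strict elitist acceptance** also rejects $x'$ if some member has the objective vector $f(x')$.

The pure strategies are GSEMO and GSEMO$_{strict}$. The mixed strategy GSEMO$_{mixed}$ of [15] applies the first rule when $f(x')$ equals the objective vector of the parent, and the second rule otherwise.

**Definition 5 (PL [8]).**

$$PL(x)=\begin{cases}(n+1,0)&x\in\{z_1,\dots,z_{n-1}\},\\(n+2,0)&x=1^n,\\(n-|x|,1)&\text{otherwise.}\end{cases}$$

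The plateau is now $\{z_1,\dots,z_{n-1}\}$, and the Pareto optimal solutions are $0^n$ and $1^n$. Elitist acceptance allows resets, and strict acceptance forbids moves on the plateau. Under the mixed strategy, the plateau member performs exactly the free walk.

**Theorem 5.** *On PL, with probability $1-2^{-\Omega(n)}$, GSEMO has running time $2^{\Omega(n)}$. With probability $1-2^{-\Omega(n)}$, GSEMO$_{strict}$ has running time at least $n^{n/5}$.*

*Proof.* Lemma 4 covers GSEMO. For GSEMO$_{strict}$, assume a typical start. By (1), with probability at least $1-2n^{-0.02n}$, no offspring on the path in the first $n^{n/5}$ iterations exceeds its parent by $0.22n$ or more 1-bits. In that case, the first path member in this period has fewer than $0.77n$ 1-bits. Only $1^n$ can replace it, and $1^n$ has over $0.23n$ more 1-bits than any member. So $1^n$ is not found in this period. □

**Theorem 6.** *On PL, GSEMO$_{mixed}$ has expected running time $O(n^3)$.*

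*Proof.* Until the Pareto front is found, either $P$ has an active member or $P=\{0^n,w\}$ with $w$ on the plateau. In the second case, an offspring of $0^n$ changes $P$ only if it is $1^n$, and each selection of $w$ is one step of the free walk with $\ell=n$. Since $|P|\le2$, each iteration selects an active member or makes a step of this walk with probability at least $1/2$. By Lemmas 1 and 2, the expected number of iterations is at most $2(E[N]+en^3)=O(n^3)$. □

## 6 Conclusion

This paper gives a self-contained proof of the three separations between mixed and pure strategies found by Qian, Tang and Zhou. The upper bounds rest on counting active parents and on the symmetry of mutation. The three lower bounds that were previously imported rest on comparing what can happen within a small multiple of $n^2$ mutations. This comparison also gives running time $2^{\Omega(n)}$, with probability $1-2^{-\Omega(n)}$, for both fair selection mechanisms on ZPLG and for GSEMO on PL.
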